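\documentclass[11pt, letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Bell}{\operatorname{Bell}}
\newcommand{\Craw}[1]{C^{\mathrm{raw}}_{#1}}
\newcommand{\Ccen}[1]{C^{\mathrm{cen}}_{#1}}
\newcommand{\Csym}[1]{C^{\mathrm{sym}}_{#1}}

\title{\bfseries Universal Cumulant Bounds That Yield Their Own Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhang proved three bounds $|\kappa_n(X)|\le C_nM_n(X)$ for the $n$-th cumulant of a real random variable with a finite $n$-th absolute moment: a raw bound, a centered bound for $n\ge2$, and a bound for symmetric laws. Here $M_n(X)$ is an absolute moment of order $n$, and $C_n$ is an explicit sum over set partitions whose growth was found by singularity analysis.

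We give a short real-variable proof of this theorem, with the same constants and the same asymptotics. Up to an explicit main term, $-C_n$ is itself the $n$-th cumulant of a fixed random variable $U$ for which $M_n(U)\to0$. The bound, applied to $U$, therefore shows that the remainder is $o(C_n)$. No complex analysis is used.
\end{abstract}

\section{Introduction}

The cumulant $\kappa_n(X)$ is a polynomial in the first $n$ moments of $X$, homogeneous of degree $n$ under scaling of $X$. It is thus bounded by a multiple of $\E|X|^n$. To use such a bound at high orders, one needs an explicit multiplier and its rate of growth. The main theorem of Zhang \cite[Theorems 3.2, 3.6 and 3.8]{Zha25} supplies both. For real $X$ with $\E|X|^n<\infty$, and with the partition sums defined in \eqref{eq:C} below, it has three parts.
\begin{enumerate}[label=(\roman*), leftmargin=*, itemsep=2pt]
\item \textbf{Raw case.} For $n\ge1$ one has $|\kappa_n(X)|\le\Craw{n}\,\E|X|^n$, with $\Craw{n}\sim(n-1)!/(\ln2)^n$. If $n\ge2$, then $\Craw{n}$ is twice the ordered Bell number of index $n-1$.
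\item \textbf{Centered case.} For $n\ge2$ one has $|\kappa_n(X)|\le\Ccen{n}\,\E|X-\E X|^n$, with $\Ccen{n}\sim(n-1)!/\rho^n$, where $\rho>0$ solves $e^\rho=2+\rho$.
\item \textbf{Symmetric case.} For symmetric $X$, the cumulant vanishes when $n$ is odd. For even $n$ one has $|\kappa_n(X)|\le\Csym{n}\,\E|X|^n$, with $\Csym{n}\sim2(n-1)!/(\operatorname{arcosh}2)^n$.
\end{enumerate}

\paragraph{Related Work.}
Three lines of earlier work bear on the proof.

\emph{Termwise estimates} of the moment--cumulant formula \cite{LS59} give the inequalities in \cite{Zha25}. This step takes only a few lines, and we keep Zhang's argument for it. Most of the work in that proof goes into the constants.

\emph{Singularity analysis} is the usual way to find their growth. Barth\'elemy \cite{Bar80} treats the ordered Bell numbers through the dominant singularity of $1/(2-e^t)$. The generating function of $\Ccen{n}$ is recorded in \cite{OEIS}, together with its asymptotics, contributed by Kot\v{e}\v{s}ovec in 2013. In \cite[Section 4]{Zha25}, the dominant complex singularities are located in each of the three cases and a transfer theorem is applied. One can shorten this by differentiating the generating functions and subtracting poles \cite[Chapter IV]{FS09}, but one must still exclude competing complex zeros and use Cauchy's estimates.

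\emph{Rounding identities} give real-variable access to the raw case. The ordered Bell numbers are the moments $\sum_{k\ge0}k^n2^{-k-1}$ of a geometric law \cite{Gro62}, and this sum can be compared with an integral. A geometric variable is the integer part of an exponential variable, and is independent of the fractional part \cite{ST89, DC90}; see \cite{Jan06} for moments of rounded variables in general. The raw case of Lemma~\ref{lem:factor} restates this independence. The integrals in its proof are instances of the Hermite--Genocchi formula for divided differences \cite{dB05}.

\paragraph{Our Contribution.}
We deduce the asymptotics from the inequalities themselves. An elementary integral gives, in each case,
\[
C_n=(n-1)!\sum_{r\in Z}r^{-n}-\kappa_n(U),
\]
where $Z$ consists of one or two real numbers and $U$ is a random variable with $|U|<1$ that does not depend on $n$. The inequality for that case bounds $|\kappa_n(U)|$ by $C_n$ times a moment that tends to zero, and the asymptotics follow. We have not seen this use of the bounds elsewhere. It treats the three cases together, and it needs only Jensen's inequality and bounded convergence beyond calculus and formal power series. None of the results cited above is assumed.

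\paragraph{Organization.}
Section~\ref{sec:prelim} sets up cumulants. Section~\ref{sec:main} states the theorem and proves the inequalities. Section~\ref{sec:coeff} completes the proof and adds an error estimate at finite orders. Section~\ref{sec:discussion} compares the argument with the original one.

\section{Technical Preliminaries}
\label{sec:prelim}

Let $\PP(n)$ be the set of partitions of $\{1,\dots,n\}$, and let $|\pi|$ be the number of blocks of $\pi$. The ordered Bell number is $\Bell(n)=\sum_{\pi\in\PP(n)}|\pi|!$. We write $[t^n]$ for the coefficient of $t^n$.

Consider a formal series $A(t)=1+\sum_{k\ge1}a_kt^k/k!$. Multinomial coefficients count ordered partitions with given block sizes, so for $n\ge1$,
\begin{equation}
\label{eq:power}
n!\,[t^n]\,(A-1)^j=j!\sum_{\pi\in\PP(n),\ |\pi|=j}\ \prod_{B\in\pi}a_{|B|}.
\end{equation}
Multiplying by $(-1)^{j-1}/j$ and summing over $j\ge1$ gives
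\begin{equation}
\label{eq:log}
n!\,[t^n]\log A=\sum_{\pi\in\PP(n)}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}a_{|B|}.
\end{equation}
Only $a_1,\dots,a_n$ appear. If $\E|X|^n<\infty$, the cumulant $\kappa_n(X)$ is by definition the value of \eqref{eq:log} at $a_k=\E X^k$, $k\le n$. By the binomial theorem, replacing $X$ by $X+c$ multiplies $A$ by $e^{ct}$ up to order $n$, and so adds $ct$ to $\log A$. Hence $\kappa_n(X+c)=\kappa_n(X)$ for $n\ge2$.

\section{Main Results: The Three Universal Bounds}
\label{sec:main}

Each case comes with a set $S$ of allowed block sizes and a moment $M_n$, listed in Table~\ref{tab:cases}. Define
\begin{equation}
\label{eq:C}
C_n=\sum_{\substack{\pi\in\PP(n)\\ |B|\in S\text{ for all }B\in\pi}}(|\pi|-1)!,
\qquad\qquad
F(t)=1-\sum_{k\in S}\frac{t^k}{k!}.
\end{equation}
On $[0,\infty)$ the function $F$ decreases strictly from $1$ to $-\infty$, so it has a unique positive zero $\rho$. We put a superscript on $C_n$ only when a particular case is meant.

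\begin{table}[ht]
\centering
\caption{The three cases.}
\label{tab:cases}
\smallskip
\begin{tabular}{@{}llllll@{}}
\toprule
\textbf{Case} & \textbf{Assumption} & $M_n(X)$ & $S$ & $F(t)$ & $\rho$\\
\midrule
Raw & none & $\E|X|^n$ & $\{1,2,3,\dots\}$ & $2-e^t$ & $\ln2$\\
Centered & $n\ge2$ & $\E|X-\E X|^n$ & $\{2,3,4,\dots\}$ & $2+t-e^t$ & $1.146\ldots$\\
Symmetric & $X\overset{d}{=}-X$ & $\E|X|^n$ & $\{2,4,6,\dots\}$ & $2-\cosh t$ & $\operatorname{arcosh}2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Zhang \cite{Zha25}]
\label{thm:main}
With this notation, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*, itemsep=2pt]
\item Let $n\ge1$ and let $X$ be real with $\E|X|^n<\infty$. In each case, under the assumption in Table~\ref{tab:cases},
\[
|\kappa_n(X)|\le C_nM_n(X).
\]
In particular, $\kappa_n(X)=0$ if $X$ is symmetric and $n$ is odd.
\item For $n\ge2$, $\Craw{n}=2\Bell(n-1)$.
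\item As $n\to\infty$, $C_n\sim(n-1)!/\rho^n$ in the raw and centered cases. In the symmetric case, $C_n\sim2(n-1)!/\rho^n$ along even $n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
In the centered case, shift $X$ so that $\E X=0$. In all three cases, for $1\le k\le n$, we then have $\E X^k=0$ if $k\notin S$, and $|\E X^k|\le M_n(X)^{k/n}$ by Jensen's inequality. So only the partitions in \eqref{eq:C} contribute to \eqref{eq:log}. Since block sizes add up to $n$, each contributes at most $(|\pi|-1)!\,M_n(X)$ in absolute value. The last claim holds because the sum defining $\Csym{n}$ is empty for odd $n$.
\end{proof}

Parts (b) and (c) are proved in the next section.

\section{Analysis of the Coefficients}
\label{sec:coeff}

Take $A=F$ in \eqref{eq:log}, so that $a_k=-1$ for $k\in S$ and $a_k=0$ otherwise. Every nonzero term equals $-(|\pi|-1)!$, and therefore
\begin{equation}
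\label{eq:egf}
\sum_{n\ge1}C_n\frac{t^n}{n!}=-\log F(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In the raw case, the derivative of \eqref{eq:egf} is
\[
\sum_{n\ge1}\Craw{n}\frac{t^{n-1}}{(n-1)!}=\frac{e^t}{2-e^t}=1+2\sum_{j\ge1}(e^t-1)^j.
\]
Compare coefficients, using \eqref{eq:power} with $A=e^t$.
\end{proof}

\subsection{The Remainder Is a Cumulant}

In the centered case $F$ also has a zero $\tau<-\rho$. Indeed, $F(-\rho)=F(-\rho)-F(\rho)=2(\sinh\rho-\rho)>0$, while $F(t)\to-\infty$ as $t\to-\infty$. Let $Z$ be $\{\rho\}$, $\{\rho,\tau\}$ or $\{\rho,-\rho\}$ in the raw, centered or symmetric case, respectively. Dividing these zeros out of $F$ leaves a moment generating function.

\begin{lemma}
\label{lem:factor}
In each case there is a random variable $U$ such that
\begin{equation}
\label{eq:factor}
F(t)=\E\bigl[e^{tU}\bigr]\prod_{r\in Z}\Bigl(1-\frac tr\Bigr)\qquad(t\in\mathbb{R}).
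\end{equation}
In the raw and centered cases, $0<U<1$. In the symmetric case, $U$ is symmetric and $|U|<1$.
\end{lemma}

\begin{proof}
Both sides equal $1$ at $t=0$, so it is enough to prove \eqref{eq:factor} up to a constant factor. Put
\[
I_r(t)=\int_0^1e^{ts}\,e^{r(1-s)}\,ds,
\qquad\text{so that}\qquad
(r-t)\,I_r(t)=e^r-e^t.
\]

\emph{Raw case.} Here $F(t)=e^\rho-e^t=(\rho-t)I_\rho(t)$. Take $U$ with density proportional to $e^{\rho(1-s)}$ on $(0,1)$.

\emph{Centered case.} For $r\in Z$ we have $e^r=2+r$, so $I_r(t)=1+F(t)/(r-t)$ when $t\ne r$. Subtracting these two identities and clearing denominators gives
\[
(\rho-\tau)\,F(t)=(\rho-t)(t-\tau)\bigl(I_\rho(t)-I_\tau(t)\bigr).
\]
Take $U$ with density proportional to $e^{\rho(1-s)}-e^{\tau(1-s)}$ on $(0,1)$, which is positive because $\rho>\tau$.

\emph{Symmetric case.} Here $F(t)=\cosh\rho-\cosh t$, so
\[
2e^\rho F(t)=(e^\rho-e^t)(e^\rho-e^{-t})=(\rho-t)(\rho+t)\,I_\rho(t)\,I_\rho(-t).
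\]
Take $U=V-V'$, where $V$ and $V'$ are independent, each with density proportional to $e^{\rho(1-s)}$ on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
As $U$ is bounded, \eqref{eq:factor} is an identity of power series. Taking logarithms and using \eqref{eq:egf}, we get
\begin{equation}
\label{eq:key}
C_n=(n-1)!\sum_{r\in Z}r^{-n}-\kappa_n(U).
\end{equation}
Now apply part (a), in the same case, to $U$. For $n\in S$ we have $C_n\ge1$, and so
\[
\biggl|\,1-\frac{(n-1)!}{C_n}\sum_{r\in Z}r^{-n}\biggr|=\frac{|\kappa_n(U)|}{C_n}\le M_n(U).
\]
The right side tends to $0$ by bounded convergence, because $|U|<1$ and, in the centered case, $|U-\E U|<1$. Finally, the sum over $Z$ is $\rho^{-n}$ in the raw case, $\rho^{-n}+\tau^{-n}\sim\rho^{-n}$ in the centered case, and $2\rho^{-n}$ for even $n$ in the symmetric case.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

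\subsection{An Error Estimate at Finite Orders}

Identity \eqref{eq:key} also gives a quantitative form of part (c).

\begin{corollary}
\label{cor:error}
Let $d=1$ in the raw and centered cases, and $d=2$ in the symmetric case. Then $\rho<\ln4$, and for every $n\ge2$ (even, in the symmetric case),
\[
\biggl|\,C_n-d\,\frac{(n-1)!}{\rho^n}\biggr|\le3\,\frac{(n-1)!}{(\ln4)^n}.
\]
\end{corollary}

\begin{proof}
The three values of $F(\ln4)$ are $-2$, $\ln4-2$ and $-1/8$. All are negative, so $\rho<\ln4$.

Put $\delta_n=(n-1)!/(\ln4)^n$. For any random variable $W$ with values in $(0,1)$, the raw bound applied to $W-\frac12$ gives $|\kappa_n(W)|\le2^{-n}\Craw{n}$. The raw case of \eqref{eq:key} then yields $(1-2^{-n})\Craw{n}\le(n-1)!/(\ln2)^n$. Hence $|\kappa_n(W)|\le\frac43\delta_n$ for every such $W$.

By \eqref{eq:key}, the error in the raw case is at most $\frac43\delta_n$. In the symmetric case $\kappa_n(U)=2\kappa_n(V)$ for even $n$, so the error is at most $\frac83\delta_n$. In the centered case $F$ increases on $(-\infty,0]$ and $F(-\ln4)=\frac74-\ln4>0$. Thus $\tau<-\ln4$, and the error is at most $\delta_n+\frac43\delta_n$.
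\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph{What Has Been Simplified.}
The proof of part (a) is Zhang's, written once for all three cases, and the generating functions \eqref{eq:egf} were known. The saving is in the passage from these functions to the asymptotics. In \cite{Zha25} this takes two lemmas on complex zeros and three applications of transfer theorems (Lemmas 4.5 and 4.8, and Propositions 4.3, 4.6 and 4.9). Here it takes Lemma~\ref{lem:factor} and a second use of part (a).

\paragraph{Scope of the Argument.}
The bounds for joint cumulants in \cite[Section 6]{Zha25} have the same constants, so Corollary~\ref{cor:error} estimates those constants too. Lemma~\ref{lem:factor} uses the particular form of the three functions $F$, and we make no claim for other sets of block sizes. Nor do we claim that the rate $\ln4$ in the error estimate is optimal.

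\end{document}
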